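# Does the tire force determine the slip? Stable inversion of semilinear distributed tire friction dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the slip of a rolling tire can be recovered from the force it generates, when the contact patch obeys the distributed Dahl equation with a constant friction coefficient. The answer depends on the shape of the contact pressure. Under an inequality satisfied by all positive nonincreasing or concave profiles, any two bounded slips that produce the same force converge exponentially to each other, robustly with respect to errors in the force and its derivative. This holds for a rigid carcass, and for a flexible one when the product of compliance and force rate is small. If the carcass is rigid and the pressure is also log-concave, the bristle deflections converge at an explicit rate that is independent of the maneuver. Passivity is not required. The shape condition cannot be dropped: a smooth pressure is constructed for which two different periodic slips generate exactly the same force. Sideslip estimation and trajectory tracking for single-track vehicle models follow, under the same restrictions.

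*Keywords:* Vehicle dynamics; distributed friction models; system inversion; zero dynamics; renewal equations; semilinear systems

## 1 Introduction

Estimating the slip of a tire from its force, and choosing the slip that delivers a desired force, are basic tasks in vehicle control. For a static tire, both amount to inverting a curve. In distributed friction models (Canudas-de-Wit et al. 2003; Romano et al. 2026b), however, the force is a weighted average of bristle deflections governed by a partial differential equation (PDE). Prescribing this average leaves an infinite-dimensional state free to evolve. It is therefore natural to ask whether two identical tires that transmit the same force must eventually have the same slip.

The question is prompted by Romano et al. (2026a), who stabilize a semilinear single-track model by using the axle forces as virtual inputs. They observe that steering cannot cancel the distributed terms, and rely instead on strict dissipativity of the PDE. Their result is local around equilibria, as is the singular perturbation analysis of Romano et al. (2026e). The closest work on inversion is Romano et al. (2026c), who establish a stable inverse for the *linear* model with *uniform* pressure by locating the zeros of a transfer function. Tracking has likewise been treated for linear models (Romano et al. 2026d), and de Vries and Rixen (2010) inverted a quarter-car model with a LuGre tire using flatness. The inverse of the nonlinear PDE does not appear to have been studied.

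Two answers are given here, both for a constant friction coefficient. Some restriction on friction is unavoidable, since a peak in the steady-state characteristic already yields two slips with the same force.

The first answer is affirmative. Suppose that some positive power of the cumulative pressure is concave. Then, for a rigid carcass, the inverse forgets its initial condition exponentially along every maneuver with bounded slip. The same holds for a flexible carcass if the force varies slowly enough (Theorem 3.2). For a rigid carcass and a pressure that is also log-concave, the deflections converge at a rate independent of the maneuver (Theorem 3.1). These results include the parabolic profile, for which the tire is not passive.

The second answer is negative. For a pressure concentrated on two separated zones, different periodic slips can generate identical forces (Theorem 4.1). This occurs although the steady-state characteristic is strictly increasing and the linearization at every constant slip is minimum phase.

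For a rigid carcass and a slip of fixed sign, prescribing the force leads to a renewal equation, as in age-structured population models (Karafyllis and Krstić 2017; Schmidt et al. 2018). Three ideas are borrowed from that field and from probability:

- weighted $L^1$ contraction (Michel et al. 2005; Bansaye et al. 2020);
- modifying the weight to obtain a rate (Hairer and Mattingly 2011);
- monotonicity of log-concave kernels (Karlin 1968).

Slip reversals destroy the renewal equation. The main new step is a representation of the error by positive measures that survives arbitrary reversals.

Section 2 presents the model and its inverse. Section 3 proves stability, and Section 4 constructs the counterexample. Section 5 draws consequences for the vehicle, and Section 6 concludes.

### Notation

The space $\mathcal C\triangleq\{z\in C^0([0,1];\mathbb R)\mid z(0)=0\}$ carries the supremum norm $\|\cdot\|_\infty$. Positive and negative parts are written $g_\pm$, and $\delta_\tau$ is the unit mass at $\tau$. Relations involving slips or derivatives hold almost everywhere, and suprema are essential ones.

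## 2 Model description and preliminaries

Section 2.1 recalls the model, and Section 2.2 introduces the inverse system and the assumption on the pressure.

### 2.1 Model description

#### 2.1.1 Vehicle and tire equations

The model is that of Romano et al. (2026a). Let $X=[v_y\ r]^{\mathrm T}$ collect the lateral velocity and yaw rate, $U$ the two steering angles, and $F=[F_{y1}\ F_{y2}]^{\mathrm T}$ the axle forces. At constant speed $v_x>0$, and with a disturbance $b$,

$$\dot X=A_1X+G_1F+b(t),\qquad [v_1\ v_2]^{\mathrm T}=A_2X-v_xU,\tag{1}$$

$$A_1=\begin{bmatrix}0&-v_x\\0&0\end{bmatrix},\quad A_2=\begin{bmatrix}1&l_1\\1&-l_2\end{bmatrix},\quad G_1=-\begin{bmatrix}1/m&1/m\\l_1/I_z&-l_2/I_z\end{bmatrix}.$$

The forces are $F_{yi}=F_{zi}\sigma_i\int_0^1\bar p_iz_i\,d\xi$. The bristle deflections satisfy $z_i(0,t)=0$ and

$$\partial_tz_i+\frac{v_x}{L_i}\partial_\xi z_i=2\phi_iv_i-\frac{\theta\sigma_i|v_i|_\varepsilon}{\mu_i}\Big(z_i-\psi_i\!\int_0^1\!\bar p_iz_i\,d\xi\Big)+\frac{v_x\psi_i}{L_i}\Big(\bar p_i(1)z_i(1,t)-\!\int_0^1\!\bar p_i'z_i\,d\xi\Big).\tag{2}$$

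Here $|v|_\varepsilon=\sqrt{v^2+\varepsilon}$ with $\varepsilon\ge0$, and $\psi_i=1-\phi_i\in[0,1)$ measures the flexibility of the carcass. The remaining parameters, including the friction coefficients $\mu_i$, are positive constants.

#### 2.1.2 Nondimensional representation

Consider one axle, measure time in units of $L_i/v_x$, and set

$$z\triangleq\frac{\theta\sigma_iz_i}{2\mu_i},\quad v\triangleq\frac{\theta\sigma_iL_iv_i}{\mu_iv_x},\quad f\triangleq\frac{\theta F_{yi}}{2\mu_iF_{zi}},\quad c\triangleq\frac{\psi_i}{\phi_i},\quad p\triangleq\bar p_i.$$

The pressure $p\in W^{1,1}(0,1)$ is nonnegative with unit integral. After rescaling $\varepsilon$, define $a(v)\triangleq\sqrt{v^2+\varepsilon}$ and $\mathscr Kz\triangleq p(1)z(1)-\int_0^1p'z\,d\xi$. Integrating (2) against $p$ gives

$$(1+c)\dot f=v-a(v)f-\mathscr Kz,\tag{3}$$

so that (2) is equivalent to

$$\partial_tz+\partial_\xi z=v-a(v)z-c\dot f,\qquad z(0,t)=0,\qquad f=\int_0^1pz\,d\xi.\tag{4}$$

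The carcass is *rigid* if $c=0$. The function $a$ is 1-Lipschitz, and $|v|\le a(v)$.

A *slip* is a locally bounded measurable input $v$. Since $\mathscr K$ is bounded on $\mathcal C$, each slip and each initial condition (IC) in $\mathcal C$ determine a unique continuous solution of (2) along characteristics. Its force is locally Lipschitz.

### 2.2 Assumptions and preliminaries

The inverse exists for every pressure and carcass.

**Proposition 2.1 (Inverse system).** *Let $f$ be Lipschitz on $[0,\infty)$ with $\sup|f|<1$, and let $z_0\in\mathcal C$ satisfy $\int_0^1pz_0\,d\xi=f(0)$. Exactly one slip produces $f$ from $z_0$, namely*

$$v=\Gamma\big(f,(1+c)\dot f+\mathscr Kz\big),\tag{5}$$

*where $\Gamma(f,\cdot)$ is the inverse of $v\mapsto v-a(v)f$. This slip is bounded, uniformly for $z_0$ in bounded sets. For $t\ge1$,*

$$(1-|f|)|v|\le\sqrt\varepsilon+(1+c)|\dot f|+\|\mathscr K\|\Big(1+c\sup_{[t-1,t]}|\dot f|\Big).\tag{6}$$

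*Proof.* The map $v\mapsto v-a(v)f$ has slope at least $1-|f|$. Hence $\Gamma(f,\cdot)$ is well defined and Lipschitz, and (3) forces (5).

Insert (5) into the PDE (4), regarding $f$ as prescribed. Picard iteration along characteristics gives a unique local solution. Along each characteristic, whose duration is at most one, $\frac{d}{dt}(|z|-1)_+\le c|\dot f|$. This bounds $z$, and then $v$ through (5), which proves global existence and (6). Finally, $y\triangleq\int_0^1pz\,d\xi-f$ satisfies $\dot y=-a(v)y$ and $y(0)=0$, so the force produced is $f$. ∎

Stability of the inverse will be proved under the following condition, where $P(\xi)\triangleq\int_0^\xi p$.

**Assumption 2.1 (Pressure shape).** The pressure is positive on $(0,1)$ and, for some $\kappa\in[0,1)$,

$$p'P\le\kappa p^2.\tag{7}$$

Equivalently, $P^\alpha$ is concave, with $\alpha\triangleq1-\kappa$.

**Remark 1.** Nonincreasing pressures satisfy (7) with $\kappa=0$. They include the exponential profiles of Romano et al. (2026a). Concave pressures, such as the parabolic, Hertzian, and trapezoidal ones, satisfy it with $\kappa=1/2$: where $p'>0$, the area under the tangent gives $P\le p^2/(2p')$.

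Assumption 2.1 does not imply passivity. For $p=6\xi(1-\xi)$ and $c=\varepsilon=0$, the frequency response at zero slip has real part $6(2-2\cos\omega-\omega\sin\omega)/\omega^4$, which is negative at $\omega=5\pi/2$.

The role of (7) is captured by the next lemma.

**Lemma 2.1.** *Suppose that Assumption 2.1 holds. Let $n$ be positive, Lipschitz, and nonincreasing on $[0,1]$, with $\int_0^1pn=1$. Define*

$$u(x)\triangleq\int_0^xpn,\quad J(x)\triangleq p(x)n(x)-\int_0^xpn',\quad\bar J\triangleq-\int_0^1pn',\quad\Phi\triangleq J-\bar Ju,$$

*and $\Theta\triangleq\max J$. Then $1\le\Theta\le\|p\|_\infty n(0)$, and*

$$\beta\Theta u^\kappa(1-u)\le\Phi\le\Theta\quad\text{on }(0,1)\tag{8}$$

*in each of the following cases:*

1. *$-n'\le\bar an$, with $\beta\in(0,1]$ depending only on $p$, $\kappa$, and the constant $\bar a$;*
2. *$p$ is log-concave, with $\beta=\alpha$. In this case, also $\Phi\ge p(0)(1-u)$.*

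*Proof.* The definitions give $pn\le J\le\|p\|_\infty n(0)$, $0\le\bar J\le J(1)$, and $J'=p'n$. The bounds on $\Theta$ and the upper bound in (8) follow.

By (7), $p/P^\kappa$ is nonincreasing, and hence so is $p/P$. Therefore $p'(x)P(\xi)\le\kappa p(x)p(\xi)$ for $\xi\le x$. Since $u(x)=P(x)n(x)-\int_0^xPn'$, this yields $p'u\le\kappa pJ$, which says that $J/u^\kappa$ is nonincreasing. In particular $J\ge u^\kappa\bar J$, and

$$\lambda\triangleq\frac{\Phi}{1-u}\ge J\,\frac{1-u^\alpha}{1-u}\ge\alpha J.\tag{9}$$

In case 1, $e^{-\bar a}\le n\le e^{\bar a}$. Moreover,

$$\Phi\ge J-\bar J\ge pn-\bar a(1-u),\qquad 1-u\le(1-x)\,pn/P^\kappa.$$

Thus $\lambda\ge P^\kappa/(1-x)-\bar a\ge1$ on an interval $[x_1,1)$, with $x_1\in(0,1)$ independent of $n$. For $x\le x_1$, (9) gives $\lambda\ge\alpha u^\kappa J(x_1)\ge\alpha u^\kappa p(x_1)e^{-\bar a}$. Since $\Theta\le\|p\|_\infty e^{\bar a}$, (8) follows.

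In case 2, $d\Phi/du=p'/p-\bar J$ is nonincreasing. So $\Phi$ is a nonnegative concave function of $u$, and $\lambda$ is nondecreasing. Hence $\lambda\ge\lambda(0)=p(0)n(0)\ge p(0)$. Let $x_2$ maximize $J$. For $x\le x_2$, the monotonicity of $J/u^\kappa$ gives $\lambda\ge\alpha\Theta u^\kappa$. For $x>x_2$, $\lambda\ge\lambda(x_2)\ge\alpha\Theta$. ∎

## 3 Stability of the inverse dynamics

This section compares two solutions $(v,z,f)$ and $(\hat v,\hat z,\hat f)$ of (4) on $[0,\infty)$. Their differences are denoted by

$$\eta\triangleq v-\hat v,\qquad\tilde z\triangleq z-\hat z,\qquad d\triangleq f-\hat f.$$

Also, $A(t)\triangleq\int_0^ta(v)\,d\tau$ and $\hat A(t)\triangleq\int_0^ta(\hat v)\,d\tau$.

### 3.1 Rigid carcass

Let $c=0$ and $t\ge1$, so that the bristles present initially have left the patch. Suppose that Assumption 2.1 holds, and that either $p$ is log-concave or both slips are bounded. A Lyapunov functional is constructed in three steps.

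#### 3.1.1 Step 1

The error is first represented by positive measures. At time $\tau$, the bristle that entered at time $\sigma\ge0$ has deflection

$$Z(\tau,\sigma)=\int_\sigma^\tau v(\rho)e^{A(\rho)-A(\tau)}d\rho,\qquad|Z(\tau,\sigma)|\le1-e^{A(\sigma)-A(\tau)}.\tag{10}$$

Write $a(v)-a(\hat v)=s\eta$, with $s$ measurable and $|s|\le1$. Subtracting the two PDEs gives

$$\partial_t\tilde z+\partial_\xi\tilde z=-a(\hat v)\tilde z+\eta(1-sz).\tag{11}$$

For $0\le\sigma\le\tau$, define

$$g(\tau)\triangleq e^{\hat A(\tau)-A(\tau)}\eta(\tau),\qquad h(\tau,\sigma)\triangleq e^{A(\tau)-A(\sigma)}\big[1-s(\tau)Z(\tau,\sigma)\big].$$

By (10), $1\le h\le2e^{A(\tau)}$ and $h(\tau,\tau)=1$. The key observation is that, whatever the signs of the slips,

$$-\partial_\sigma h(\tau,\sigma)=a(v(\sigma))\,h(\tau,\sigma)-s(\tau)v(\sigma)\ge0.$$

Consequently, $\nu_\tau\triangleq\delta_\tau-\partial_\rho h(\tau,\rho)\,d\rho$ is a positive measure on $[0,\tau]$, and $\nu_\tau([\sigma,\tau])=h(\tau,\sigma)$.

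The positive measures $j_t^\pm\triangleq\int_0^tg_\pm(\tau)\nu_\tau\,d\tau$ have bounded densities. Integrating (11) along a characteristic yields

$$\tilde z(t-\sigma,t)=e^{A(\sigma)-\hat A(t)}\,(j_t^+-j_t^-)([\sigma,t]),\qquad\sigma\in[t-1,t].\tag{12}$$

#### 3.1.2 Step 2

The force error is now expressed as a difference of two masses. Set

$$W(t)\triangleq\int_0^1p(\xi)e^{A(t-\xi)}d\xi,\qquad n(\xi)\triangleq e^{A(t-\xi)}/W(t).$$

Lemma 2.1 applies to this $n$, with $\beta$ independent of $t$. Its functions are evaluated at $x=t-\rho$, so that

$$u(t,\rho)=\frac1{W(t)}\int_0^{t-\rho}p(\xi)e^{A(t-\xi)}d\xi,\qquad\partial_tu=\Phi,\qquad\dot W=\bar JW.$$

For $\rho\le t-1$, put $u=1$ and $\Phi=0$. Introduce

$$M_\pm\triangleq\int(1-u)\,dj_t^\pm,\qquad B_\pm\triangleq\int\Phi\,dj_t^\pm,\qquad k\triangleq\int(1-u)\,d\nu_t.$$

Integrating (12) against $p(t-\sigma)$ and using Fubini's theorem gives

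$$R\triangleq M_+-M_-=\frac{e^{\hat A}d}{W},\qquad\int_0^1p|\tilde z|\,d\xi\le e^{A-\hat A}(M_++M_-).\tag{13}$$

Furthermore, $\dot M_\pm=kg_\pm-B_\pm$, and therefore

$$k|g|\le|\dot R|+|B_+-B_-|.\tag{14}$$

When $d=0$, this already shows that $M_++M_-$ is nonincreasing.

#### 3.1.3 Step 3

To obtain a rate, the weight $1-u$ is modified. Define

$$u_0\triangleq\Big(\frac{\alpha\beta}8\Big)^{1/\alpha},\quad\gamma\triangleq\frac{\beta u_0^\kappa}3,\quad\vartheta(u)\triangleq\min\Big\{1,\frac{8u^\alpha}{\alpha\beta}\Big\},\quad G(u)\triangleq\gamma(1-u)^2\vartheta(u),$$

and consider the functional

$$V\triangleq\int\big[1-u-G(u)\big]\,d(j_t^++j_t^-).$$

Since $\gamma\le1/3$, $h\le2e^{A(\tau)}$, and $|g|=e^{\hat A-A}|\eta|$,

$$\tfrac23(M_++M_-)\le V\le M_++M_-,\qquad V(1)\le2e^{\hat A(1)}\|\eta\|_{L^1(0,1)}.\tag{15}$$

The function $G$ is absolutely continuous, and $u$ is locally Lipschitz and nondecreasing in $t$. The chain rule and Fubini's theorem thus apply. Together with (14), they give

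$$\begin{aligned}\dot V&\le k|g|-B_+-B_--\int G'\Phi\,d(j_t^++j_t^-)\\&\le|\dot R|-2\min\{B_+,B_-\}-\int G'\Phi\,d(j_t^++j_t^-).\end{aligned}\tag{16}$$

Now $G'=\gamma(1-u)[(1-u)\vartheta'-2\vartheta]$, and it is claimed that

$$G'\Phi\ge-2\gamma\Theta(1-u),\qquad(2+G')\Phi\ge4\gamma\Theta(1-u).\tag{17}$$

The first inequality follows from $0\le\Phi\le\Theta$. For the second, two ranges are distinguished:

- If $u<u_0\le1/8$, then (8) gives $(1-u)\vartheta'\Phi\ge8(1-u)^2\Theta\ge6\Theta$.
- If $u>u_0$, then (8) gives $2\Phi\ge6\gamma\Theta(1-u)$.

Either bound proves the claim.

Suppose that $B_+\le B_-$. Apply the second inequality of (17) to $j_t^+$ and the first to $j_t^-$. Then

$$\dot V\le|\dot R|-\gamma\Theta(4M_+-2M_-)=|\dot R|-\gamma\Theta(M_++M_-+3R).$$

The case $B_-\le B_+$ is symmetric. Since $\Theta\ge1$ and $3\gamma\le1$, in both cases

$$\dot V\le-\gamma V+\Theta|R|+|\dot R|.\tag{18}$$

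The first main result follows.

**Theorem 3.1 (Rate independent of the maneuver).** *Let $c=0$, and let $p$ be log-concave and satisfy Assumption 2.1. If two slips produce the same force on $[1,\infty)$, then, for $t\ge1$,*

$$\int_0^1p(\xi)|z(\xi,t)-\hat z(\xi,t)|\,d\xi\le3e^{\max\{A(1),\hat A(1)\}}\,\|v-\hat v\|_{L^1(0,1)}\,e^{-\gamma_\star(t-1)},$$

*where*

$$\gamma_\star\triangleq\max\Big\{p(0),\ \frac\alpha3\Big(\frac{\alpha^2}8\Big)^{\kappa/\alpha}\Big\}.$$

*Proof.* Fix $t$. The assertion is symmetric in the two solutions, so they may be labeled such that $A(t)\le\hat A(t)$. Here $R=0$ and $\beta=\alpha$, so (13), (15), and (18) give the estimate with rate $\gamma=\frac\alpha3(\alpha^2/8)^{\kappa/\alpha}$.

For the rate $p(0)$, take $G=0$ instead. Then $M_\pm=V/2$, and Lemma 2.1 gives $B_\pm\ge p(0)M_\pm$. Hence (16) yields $\dot V\le-p(0)V$. ∎

**Remark 2.** No bound on the slips after time one is required. The force may approach the friction limit, and the slip may reverse arbitrarily often. One time unit corresponds to rolling through one contact length. The rate is at least $1$ for uniform and exponentially decreasing pressures, and at least $1/192$ for every concave pressure. These values are not claimed to be optimal.

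### 3.2 Flexible carcass and force errors

For bounded slips, log-concavity is unnecessary, and the slip itself is recovered.

**Theorem 3.2 (Stable inversion).** *Suppose that Assumption 2.1 holds, and let $\bar v>0$. There exist $C,\gamma_0,c_0>0$, depending only on $p$, $\kappa$, $\varepsilon$, and $\bar v$, with the following property. If two solutions of (4) satisfy $|v|,|\hat v|\le\bar v$ and $c|\dot f|\le c_0$ on $[0,\infty)$, then, for $t\ge1$,*

$$|\eta(t)|+\|\tilde z(\cdot,t)\|_\infty\le Ce^{-\gamma_0t}\sup_{[0,1]}|\eta|+C(1+c)\sup_{0\le\tau\le t}e^{-\gamma_0(t-\tau)}\big(|d(\tau)|+|\dot d(\tau)|\big).\tag{19}$$

*Proof.* Put $\bar a\triangleq a(\bar v)$, $D\triangleq|d|+|\dot d|$, and $y(t)\triangleq\|\eta\|_{L^1(t-1,t)}$.

Consider first $c=0$. Then $\Theta\le\|p\|_\infty e^{\bar a}$ and, by (13), $|R|+|\dot R|\le(1+\bar a)e^{\bar at}D$. Since $\nu_\tau\ge\delta_\tau$ and $n\ge e^{-\bar a}$,

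$$V(t)\ge\tfrac23e^{-\bar a}\big(1-P(\tfrac12)\big)\,\|g\|_{L^1(t-1/2,t)}.$$

Fix $t=1+T$ and label the solutions such that $A(t)\le\hat A(t)$. Then $|\eta|\le e^{\bar a}|g|$ on $[t-1,t]$. Integrate (18) up to $t$ and up to $t-1/2$. If $T<1/2$, the earlier half of the window is instead bounded by $y(1)$. By time invariance, this gives

$$y(t_0+T)\le C_0e^{-\gamma T}y(t_0)+C_T\int_{t_0}^{t_0+T}D\,d\tau,\qquad t_0\ge1,\ T\ge0,$$

where $C_0$ is independent of $T$ and $C_T$ is nondecreasing in $T$. This inequality no longer depends on the labeling. Choosing $T$ with $C_0\le e^{\gamma T/2}$ and iterating yields

$$y(t)\le Ce^{-\gamma t/2}y(1)+C\int_1^te^{-\gamma(t-\tau)/2}D(\tau)\,d\tau.$$

By (11), $\|\tilde z\|_\infty\le2y$. By (3), $(1-sf)\eta=\dot d+a(\hat v)d+\mathscr K\tilde z$, where $1-|f|\ge e^{-\bar a}$ by (10). Hence $|\eta|\le C(y+D)$. Setting $\gamma_0\triangleq\gamma/4$ and $\|x\|_t\triangleq\sup_{0\le\tau\le t}e^{\gamma_0\tau}|x(\tau)|$, it follows that

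$$\|\eta\|_t\le C\sup_{[0,1]}|\eta|+C\sup_{1\le\tau\le t}e^{\gamma_0\tau}D(\tau).\tag{20}$$

Now let $c>0$. Denote by $z^0$ and $f^0$ the deflection and force of a rigid tire driven by the same slip $v$, and put $q(\xi,t)\triangleq\dot f(t-\xi)e^{A(t-\xi)-A(t)}$. For $t\ge1$, (4) gives

$$z^0=z+c\int_0^\xi q,\qquad f^0=f+cQ,\qquad Q\triangleq\int_0^1(1-P)q\,d\xi,\qquad\dot Q=\dot f-a(v)Q-\int_0^1pq\,d\xi.$$

The same relations hold for the second solution, and

$$|q-\hat q|\le\|\dot f\|_\infty\,y(t)+|\dot d(t-\xi)|,\qquad|Q|\le\|\dot f\|_\infty.$$

Therefore $d^0\triangleq f^0-\hat f^0$ satisfies

$$\sup_{1\le\tau\le t}e^{\gamma_0\tau}\big(|d^0|+|\dot d^0|\big)\le C(1+c)\|D\|_t+Cc_0\|\eta\|_t.$$

Apply (20) to the two rigid tires. For small $c_0$, the last term is absorbed into the left-hand side, which proves the bound on $\eta$. The bound on $\tilde z$ follows from $\|\tilde z\|_\infty\le2y+c\sup_\xi|q-\hat q|$. ∎

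## 4 Two periodic slips with the same force

Throughout this section, $c=\varepsilon=0$. For every pressure, the steady-state force $\operatorname{sgn}(v)\int_0^1p(1-e^{-|v|\xi})\,d\xi$ is strictly increasing. The linearization at a constant slip has transfer function

$$\lambda\mapsto\frac1\lambda\int_0^1p(\xi)e^{-|v|\xi}\big(1-e^{-\lambda\xi}\big)\,d\xi.$$

This function is positive at $\lambda=0$. Elsewhere in the closed right half-plane, the integral has positive real part. Every such linearization is thus minimum phase, which might suggest that Assumption 2.1 is superfluous. It is not.

**Theorem 4.1.** *Let $c=\varepsilon=0$. There exist a pressure $p\in C^\infty([0,1])$, positive on $(0,1)$, and two different bounded slips with a common period, whose periodic responses have the same force at all times.*

The mechanism is as follows. A pulse of positive slip saturates the bristles, and a brief reversal leaves an error on them. Saturated bristles do not respond to further positive slip, so the error must be balanced by a persistent slip offset. This offset accumulates on the fresh bristles as they cross an unloaded gap.

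*Proof.* **Step 1: the reference motion.** Rescaling $\xi$, $t$, and $v$ preserves (4), so the patch may be taken as $[0,N+2]$, with $N\ge2$. Let $\chi$ be a smooth probability density on $\mathbb R$ that is positive exactly on $(1,2)$, with mean $\bar\xi$. For $\omega\in(0,1)$, set

$$p(\xi)\triangleq\frac{\chi(\xi)+\omega\chi(\xi-N)}{1+\omega},\qquad T\triangleq N+1.$$

For an integer $k\ge2$, let $v$ be $T$-periodic and equal to $k^2$ on $[0,1/k)$, to $-1/k$ on $[1,2)$, and to $1/k$ elsewhere in $[0,T)$. Let $z$ and $f$ be its periodic response, and let $s\triangleq\operatorname{sgn}v$. The force is Lipschitz with $\sup|f|<1$.

The inverse system for this force, linearized along $z$, reads

$$\partial_t\zeta+\partial_\xi\zeta=-|v|\zeta+\eta(1-sz),\qquad\zeta(0,t)=0,\qquad(1-sf)\eta=-\int p'\zeta\,d\xi.\tag{21}$$

It is well posed in $L^1$, and $\frac d{dt}\int p\zeta=-|v|\int p\zeta$. Let $\mathscr M_k$ be its evolution operator from $t=1$ to $t=T+1$ on $L_0^1\triangleq\{\zeta\in L^1\mid\int p\zeta=0\}$.

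**Step 2: the limit $k\to\infty$.** Uniformly for $t\in[1,T]$, $v\to0$ and $z(\cdot,t)\to\mathbf 1_{\{\xi>t\}}$ in $L^1$. The limit of $1-sf$ is at least $1/(1+\omega)$. By Grönwall's inequality, the evolution operator on $[1,T]$ converges in norm.

On $[T,T+1]$, $s=1$, and $\zeta/(1-z)$ has derivative $\eta$ along characteristics. Since $p=0$ on $[0,1]$, every loaded bristle entered before $T$. The constraint $\int p\zeta=0$ thus gives

$$Y^+(x)\triangleq\int_T^{T+x}\eta\,dt=-\frac{\int p(\xi+x)\zeta(\xi,T)\,d\xi}{\int p(\xi+x)(1-z(\xi,T))\,d\xi},\qquad x\in[0,1].\tag{22}$$

The denominator converges uniformly to a limit that is at least $1/(1+\omega)$. Hence the map $\zeta(\cdot,1)\mapsto Y^+$ converges in norm to a compact operator $\mathscr S:L_0^1\to\mathcal C$.

At time $T+1$, the part of $\zeta$ on $\xi>1$ carries a factor of at most $e^{-k}$. On $\xi<1$, $\zeta=(1-z)[Y^+(1)-Y^+(1-\xi)]$, with $z\to0$ boundedly. Therefore, in operator norm,

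$$\mathscr M_k\to\mathscr I\mathscr S,\qquad(\mathscr IY)(\xi)\triangleq[Y(1)-Y(1-\xi)]\,\mathbf 1_{\{\xi<1\}}.$$

The operators $\mathscr{IS}$ and $\mathscr{SI}$ have the same nonzero eigenvalues, with the same algebraic multiplicities.

**Step 3: an unstable multiplier.** Start the limit system from $\mathscr IY$, with $Y\in\mathcal C$ and $\|Y\|_\infty\le1$. Extend $Y$ beyond $t=1$ by $\dot Y=\eta$. Up to time $T$, a bristle that entered at $\sigma>0$ carries the error $Y(t)-Y(\sigma)$. A saturated bristle carries $2[Y(\min\{t,2\})-Y(1)]$. The constraint and (22) give, for $t\in[1,T+1]$,

$$\int_0^tp(\xi)[Y(t)-Y(t-\xi)]\,d\xi+2\big[Y(\min\{t,2\})-Y(1)\big]\int_t^{N+2}p\,d\xi=0.\tag{23}$$

For $t\in[1,2]$, this expresses $Y(t)$ as an average of values on $[0,1]$, so $|Y|\le1$ on $[0,2]$. At $t=2$, it gives

$$E\triangleq2[Y(2)-Y(1)]=-\frac{2\Lambda Y}{1+2\omega},\qquad\Lambda Y\triangleq Y(1)-\int_1^2\chi(\xi)Y(2-\xi)\,d\xi.$$

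On $[2,T]$, the function $\tilde Y(t)\triangleq Y(t)+\omega Et/\bar\xi$ solves $\tilde Y=\chi*\tilde Y$. Continue $\tilde Y$ beyond $T$ by this equation. It is bounded by $9$, and converges to a constant by the renewal theorem (Feller 1971, Chapter XI). The convergence is uniform in $Y$, because the restrictions to $[2,4]$ are equicontinuous and averaging does not increase the supremum norm.

With $H(x)\triangleq\int_1^{1+x}\chi$, equation (23) at $t=T+x$ becomes

$$(1+\omega H(x))Y(T+x)=\tilde Y(T+x)-\frac{\omega E(T+x)}{\bar\xi}+\omega EH(x)+\omega\int_1^{1+x}\chi(\xi)Y(1+x-\xi)\,d\xi.$$

Subtract $(1+\omega H(x))Y(T)$, where $Y(T)=\tilde Y(T)-\omega ET/\bar\xi$. This shows that

$$\mathscr{SI}\,Y=-K(\Lambda Y)\varphi+\mathscr RY,\qquad K\triangleq\frac{2\omega^2T}{(1+2\omega)\bar\xi},\qquad\varphi\triangleq\frac H{1+\omega H},$$

where $\limsup_{N\to\infty}\|\mathscr R\|\le C\omega$ for an absolute constant $C$.

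As $\omega\to0$, $\Lambda\varphi\to\Lambda_0\triangleq\Lambda H$. This limit is positive, because $H(1)=1$ and $H<1$ on $[0,1)$. Fix $\omega$ small and then $N$ large, such that $\|\mathscr R\|<1/2$, $K\Lambda_0\ge4$, and

$$\big|\Lambda(I-\mathscr R/\lambda)^{-1}\varphi-\Lambda_0\big|\le\Lambda_0/4\qquad\text{for }|\lambda|\ge1/2.$$

By the rank-one perturbation formula (Kato 1976, Section IV.6), the eigenvalues of $\mathscr{SI}$ in $|\lambda|\ge1/2$ are, with multiplicity, the zeros of

$$\lambda+K\Lambda(I-\mathscr R/\lambda)^{-1}\varphi.$$

They lie within $K\Lambda_0/4$ of $-K\Lambda_0$. Rouché's theorem on the disc of twice that radius shows that there is exactly one. By conjugation symmetry, it is real.

For a large fixed $k$, the operator $\mathscr M_k$ therefore has the following property:

> (★) Its spectrum in $|\lambda|\ge1/2$ consists of one algebraically simple eigenvalue, which is real and smaller than $-1$.

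Passing between $L_0^1$ and $L^1$ only adds or removes the eigenvalue $\exp(-\int_0^T|v|)<1/2$. On $L^1$, the evolution operator of (21) depends continuously on $p\in C^1$. Property (★) thus persists when $p$ is mixed with a small multiple of the parabolic profile. This makes $p$ positive inside the patch, while it still vanishes at the trailing edge. From now on, $p$ is this pressure and $f$ is the corresponding force.

**Step 4: a second periodic solution.** Let $\mathscr P$ be the evolution map of the nonlinear inverse system from $t=1$ to $t=1+2T$. It acts on the affine space of continuous profiles that vanish at $\xi=0$ and have force $f(1)$. By Proposition 2.1, it is everywhere defined, and it is continuous by Grönwall's inequality.

Since $2T>N+2$, every image profile has the form (10). It is therefore bounded by one, and its Lipschitz constant is at most the bound on its slip. Hence $\mathscr P$ is compact, and the Leray–Schauder degree of $I-\mathscr P$ on $\{\|z\|_\infty<2\}$ equals $1$.

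The profile $z(\cdot,1)$ is a fixed point. Because $|v|\ge1/k$, nearby solutions have slips with the same signs as $v$. Thus $\mathscr P$ is differentiable there, and its derivative is the restriction of $\mathscr M_k^2$ to continuous profiles. This restriction has the same nonzero eigenvalues and multiplicities as $\mathscr M_k^2$, whose range consists of such profiles.

If $1$ is not an eigenvalue of the derivative, a fixed point is isolated and has index $(-1)^\nu$, where $\nu$ counts the eigenvalues in $(1,\infty)$ with multiplicity (Deimling 1985, Section 8). By (★), the index of $z(\cdot,1)$ is $-1$. Since the degree is $1$, another fixed point exists.

This fixed point generates a bounded $2T$-periodic slip with force $f$. That slip differs from $v$, because a periodic slip determines its periodic profile through (10). ∎

## 5 Application to single-track vehicle models

Suppose that both pressures satisfy Assumption 2.1. A Lipschitz normalized force $f$ with $\|f\|_\infty<1$ is called *admissible* if $c\|\dot f\|_\infty\le\min\{1,c_0\}$, where $c_0$ is the constant of Theorem 3.2 for

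$$\bar v=\frac{2\big(\sqrt\varepsilon+\|\dot f\|_\infty+3+3\|\mathscr K\|\big)}{1-\|f\|_\infty}.$$

The smallness condition holds automatically for a rigid carcass, and for a constant force with any carcass.

**Lemma 5.1.** *If $f$ is admissible and $|d|+|\dot d|$ decays exponentially, then so do $|v-\hat v|$ and $\|z-\hat z\|_\infty$.*

*Proof.* By (6), both slips are eventually bounded by $\bar v$. Theorem 3.2 applies from that time on. ∎

### 5.1 Sideslip estimation

Let $b=[b_1(t)\ 0]^{\mathrm T}$ describe an unknown road bank. An accelerometer measures $a_y=-(F_{y1}+F_{y2})/m$, so $F=G_1^{-1}[a_y\ \dot r]^{\mathrm T}$ is available without knowledge of $b_1$.

**Corollary 5.1.** *Suppose that the rear force is admissible. Drive the inverse system (4), (5) with this force, from any IC in $\mathcal C$ having the measured initial force, and let $\hat v_2$ be its slip in physical units. Then $\hat v_2+l_2r+v_xU_2-v_y$ and the rear deflection error decay exponentially, for every $b_1$.*

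*Proof.* Apply Lemma 5.1 with $d=0$, and use $v_2=v_y-l_2r-v_xU_2$. ∎

The estimator differentiates the measured force. The effect of errors in that signal is bounded by (19).

### 5.2 Trajectory tracking

**Corollary 5.2.** *Let $(X^\star,z^\star,U^\star)$ be a solution of (1), (2) whose two normalized forces are admissible. Suppose that the vehicle is subject to the same $b$, and that the steering angles are unconstrained. There is a state feedback under which $X-X^\star$, $\|z-z^\star\|_\infty$, and $U-U^\star$ decay exponentially. This holds for every $X(0)\in\mathbb R^2$ and all deflection ICs in $\mathcal C$ with $|f_i(0)|<1$, with constants that may depend on the IC.*

*Proof.* Let $\tilde X=[\tilde v_y\ \tilde r]^{\mathrm T}\triangleq X-X^\star$ and $F^c\triangleq F^\star-\varrho G_1^{-1}\tanh\tilde X$, with $\tanh$ acting componentwise. For small $\varrho>0$, the normalized components $f_i^c$ stay in a compact subset of $(-1,1)$. In physical time, impose

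$$\dot w_i=-w_i,\qquad w_i\triangleq\operatorname{artanh}f_i-\operatorname{artanh}f_i^c.$$

This prescribes $\dot f_i$ as a function of $(t,X,F)$. Formula (5) then gives the slips, and (1) gives $U$.

The variables $(X,F)$ obey a closed ODE, along which $\sup|f_i|<1$ and

$$\dot{\tilde r}=-\varrho\tanh\tilde r+O(e^{-t}),\qquad\dot{\tilde v}_y=-\varrho\tanh\tilde v_y-v_x\tilde r+O(e^{-t}).$$

Hence $\tilde r$, and then $\tilde v_y$, decay exponentially. So do $f_i-f_i^\star$ and their derivatives. Proposition 2.1 provides the global PDE solution, and Lemma 5.1 completes the proof. ∎

Every equilibrium has admissible forces, so no restriction on $\psi_i$ or on the equilibrium slip arises in that case. Unlike the controller of Romano et al. (2026a), this feedback uses the trailing-edge deflection when $p(1)\neq0$.

## 6 Conclusions

For a constant friction coefficient and a rigid carcass, the force history determines a bounded slip up to an exponentially decaying transient, provided that the pressure satisfies Assumption 2.1. This covers the standard profiles, whether passive or not. For log-concave pressures in this class, the deflections converge at a rate independent of the maneuver. Without a shape condition, even a periodic slip may be impossible to recover, and the linearizations at constant slip give no warning of this.

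For a flexible carcass, stability was proved only when the product of compliance and force rate lies below a threshold, which was not evaluated numerically. Whether this restriction can be removed remains open, as do the exact class of pressures with a stable inverse and the extension to velocity-dependent friction.
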